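# k-Median Coresets with Distance-Based Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When privacy only has to hide movements of length $\rho$, one good clustering can be published with additive error that scales with $\rho$ instead of the radius $\Lambda$ of the space. We ask whether the same holds for publishing the cost of *every* clustering. For large datasets and no multiplicative error, we show that the optimal error of a private $k$-median coreset scales with $\rho$ on the line, with $\sqrt{\rho\Lambda}$ in the plane, and with $\Lambda$ in three dimensions. In the last case, distance-based privacy is essentially no cheaper than differential privacy. In the plane we determine the optimal error as a function of all parameters, including the multiplicative error, up to logarithmic factors. For constant $k$ we do the same in every fixed dimension.

## 1 Introduction

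Given a dataset $X\subset\mathbb R^d$, the $k$-median cost of a set $C$ of $k$ centers is $\mathrm{cost}(X;C)=\sum_{x\in X}d(x,C)$. Differentially private (DP) algorithms for this objective incur an additive error proportional to the radius $\Lambda$ of the domain. Epasto, Mirrokni, Narayanan and Zhong [11] studied the weaker requirement of *distance-based privacy* (dist-DP), which hides only the movement of one point by a distance $\rho$. They obtained constant-factor approximations in which $\rho$ takes the place of $\Lambda$.

A data holder often cannot know which centers will matter. A planner may need to compare proposed sites, or to optimize under constraints that arrive after the release. The appropriate object is then a *coreset*: a weighted set $Y$ with

$$|\mathrm{cost}(Y;C)-\mathrm{cost}(X;C)|\le\gamma\cdot\mathrm{cost}(X;C)+E\qquad\text{for all }C\subset\mathbb R^d,\ |C|\le k.\tag{1}$$

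Coresets are defined in [11], but the construction there gives only a *semi-coreset*. It loses a constant factor and a multiple of the optimal cost, and part of the privacy noise is charged to this loss.

This leads to our question: how much of the gain from $\Lambda$ to $\rho$ survives when $\gamma$ is small, or zero?

### 1.1 Our Results

Let $E^*$ be the least $E$ such that some $(\varepsilon,\delta,\rho)$-dist-DP algorithm achieves (1), with probability $0.9$, on every dataset of at most $n$ points in $B(0,\Lambda)$. Throughout, $d$ is constant and

$$k\ge2,\quad n\ge k/\varepsilon,\quad\Lambda\ge k^{1/d}\rho,\quad0<\delta\le\varepsilon\le c_d,\quad0\le\gamma\le c_d,$$

where $c_d>0$ is a small constant. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $n$, $\Lambda/\rho$ and $1/\delta$.

Our first result shows that the answer depends sharply on the dimension.

**Theorem 1.1.** *Let $\gamma=0$ and $n\ge(\Lambda/\rho)^d/\varepsilon$. For $d=1,2,3$ respectively,*

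$$E^*=\tilde\Theta\Big(\frac{k\rho}{\varepsilon}\Big),\qquad E^*=\tilde\Theta\Big(\frac{k^{3/4}\sqrt{\rho\Lambda}}{\varepsilon}\Big),\qquad E^*=\tilde\Theta\Big(\frac{k^{2/3}\Lambda}{\varepsilon}\Big).$$

*For $d=3$, a standard $(\varepsilon,\delta)$-DP algorithm attains the upper bound.*

For planar data, such as locations, we determine the entire trade-off.

**Theorem 1.2.** *For $d=2$,*

$$E^*=\tilde\Theta\left(\frac{k\rho}{\varepsilon}\cdot\min\left\{\Big(\frac nk\Big)^{1/4},\ \Big(\frac{\Lambda}{\rho\sqrt k}\Big)^{1/2},\ \Big(\frac{\varepsilon n\Lambda}{\rho k^{3/2}}\Big)^{1/6},\ \gamma^{-1/5}\right\}\right).$$

So the polynomial dependence on $\Lambda$ can be removed, at the price of a factor $(n/k)^{1/4}$ or $\gamma^{-1/5}$. To state the result in general dimension, define

$$m_h=\min\left\{\Big(\frac{\varepsilon n\max(1,h/\rho)}{k}\Big)^{1/d},\ \frac{\Lambda}{hk^{1/d}},\ \gamma^{-\frac2{d+3}}\right\},\qquad E_d=\max_{0<h\le\rho/\varepsilon}\frac{k\min(h,\rho)}{\varepsilon}\,m_h^{\frac{d-1}2}.$$

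**Theorem 1.3.** *In every dimension, $E^*=\Omega(E_d)$. Conversely, $E^*=\tilde O(E_d)$ for $d\le2$, and $E^*=\tilde O(k^{(d-1)/(d+1)}E_d)$ for $d\ge3$. The algorithm does not need to know $\gamma$.*

For constant $k$, this is tight in every fixed dimension. If $\gamma=0$ and $\Lambda$ is large, it gives $\tilde\Theta(n^{1/2-1/(2d)}\rho/\varepsilon)$. If $\gamma>0$ and both $n$ and $\Lambda$ are large, it gives $\tilde\Theta(\gamma^{-(d-1)/(d+3)}\rho/\varepsilon)$.

**Running time.** These theorems concern the optimal error. Our algorithms take time exponential in $k$.

### 1.2 Other Related Work

**Distance-based privacy:** The notion is a form of metric privacy [5], as is geo-indistinguishability [2]. For clustering, [11] gives a polynomial-time semi-coreset with additive error $\tilde O(k^{2.5})\,\mathrm{poly}(1/\varepsilon)\,\rho$, and a lower bound of $\Omega(k\rho)$. We know of no earlier study of (1) under dist-DP. For $\gamma=0$, perturbing every point gives error $\tilde O(n\rho/\varepsilon)$, and private multiplicative weights [18] gives $\tilde O(\Lambda\sqrt{kn/\varepsilon})$.

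**Private coresets:** Under standard DP, coresets with $\gamma>0$ and error proportional to $\Lambda$ were constructed in [12, 16]. Their computational hardness is studied in [13].

**Query release and discrepancy:** The exponent $1/2-1/(2d)$ is that of halfspace discrepancy [1]. Muthukrishnan and Nikolov [21] obtained it for private halfspace counting over a *public* set of locations. For small datasets in a large universe, [22] gives nearly optimal mean squared error, and [3] develops mechanisms based on chaining. We need worst-case error with private locations, and give a mechanism for this purpose. The special role of dimension three is familiar from the approximation of zonoids [19].

## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 2.1** ([11]). Two datasets of equal size are *$\rho$-adjacent* if one is obtained from the other by moving one point by at most $\rho$. An algorithm $\mathcal A$ is *$(\varepsilon,\delta,\rho)$-dist-DP* if $\mathbb P(\mathcal A(X)\in S)\le e^\varepsilon\mathbb P(\mathcal A(X')\in S)+\delta$ for all $\rho$-adjacent $X,X'$ and all events $S$.

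The size $|X|$ is public. Taking $\rho=2\Lambda$ gives standard DP for replacing a point. An algorithm whose input is a vector $x$ is called $(\varepsilon,\delta)$-DP if the same inequality holds whenever $\|x-x'\|_1\le1$. We use basic composition and the Laplace, Gaussian and exponential mechanisms [10].

### 2.2 k-Median Clustering and Linear Queries

Write $f_C(x)=d(x,C)$, and let $\mathrm{OPT}$ be the optimal $k$-median cost of $X$.

The *factorization norm* $\|S\|_{\rm fac}$ of a matrix is the minimum, over factorizations $S=LR$, of the largest Euclidean row norm of $L$ times the largest Euclidean column norm of $R$. It is a norm.

**Definition 2.2.** A matrix $F\in[-1,1]^{Q\times U}$ is *$(\Gamma,\eta)$-splittable* if, for every distribution $p$ on $U$, there is $S\in[-1,1]^{Q\times U}$ with $\|S\|_{\rm fac}\le\Gamma$ and

$$\sum_up(u)\big(F(f,u)-S(f,u)\big)^2\le\eta\qquad\text{for every }f\in Q.$$

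The $(\Gamma,\eta)$-splittable matrices form a closed convex set. This set is preserved by negating columns or setting them to zero.

## 3 Technical Overview and Roadmap

Moving a point slightly changes $\mathrm{cost}(X;C)$ through the gradient of $f_C$. This gradient jumps across Voronoi boundaries, so it behaves like the indicator of a halfspace.

For the lower bound, we place the data near an $m\times\dots\times m$ grid and hide one bit in the displacement of each site. A finite difference of cost queries isolates the roughly $m^{d-1}$ sites near a hyperplane. No private algorithm can estimate the resulting signed sum much better than its standard deviation $m^{(d-1)/2}$. Using about $k$ such grids gives $E_d$ (Appendix D).

For the upper bound, we write the cost as a sum of linear queries on soft histograms, one for each level of a dyadic grid. When $n$ is large and $d\le3$, Gaussian noise on these histograms is already nearly optimal (Section 4).

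For smaller $n$, the noise should be adapted to the private locations. Section 5 splits the queries into a part with small factorization norm and a residual, and learns the residual by multiplicative weights. A new split is chosen in every round, so that the residual is small at the locations used by earlier rounds. As a result, *every* location has squared influence about $\eta T$ over $T$ rounds. This reduces both the regret and the privacy loss. The low-norm parts are averaged and measured once, at the end.

The reweighting idea comes from Chazelle and Welzl [7], and the learning rule is Prod [4]. Charging privacy only to the rounds that involve an individual goes back to [17]; see also [8, 14]. Proofs are in the appendices.

## 4 Coresets for Large Datasets

Let $\Omega=[-\Lambda,\Lambda]^d$. The *levels* are $h=2\Lambda,\Lambda,\Lambda/2,\dots,\xi$, where $\xi$ is the first value that is at most $\rho/n$. Let $U_h$ be the vertex set of the grid of side $h$ on $\Omega$, with multilinear hat functions $\phi_v$. Put $I_hf=\sum_{v\in U_h}f(v)\phi_v$. Above the top level, let $I_{4\Lambda}f$ be the constant $f(v_0)$, for a fixed corner $v_0$. Define

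$$\omega_h(v)=h\sum_{x\in X}\phi_v(x),\qquad F_h(C,v)=\frac{f_C(v)-I_{2h}f_C(v)}h,\qquad s_h=2\sqrt d\min(h,\rho).$$

By Lemma A.1, $\omega_h$ has $\ell_1$-sensitivity at most $s_h$, and

$$\mathrm{cost}(X;C)=|X|f_C(v_0)+\sum_h(F_h\omega_h)(C)\pm O(\rho).\tag{2}$$

By Lemma A.2, it suffices to estimate this for $C$ in a fixed family $\mathcal C$ with $\log|\mathcal C|=\tilde O(k)$. We index the rows of $F_h$ by $\mathcal C$.

**Algorithm Description:** Divide the privacy budget equally among the levels. Release each $\omega_h$ by the Gaussian mechanism, and substitute the results in (2). Convert the estimates to a weighted set using Lemma A.2. Appendix B analyzes this algorithm.

## 5 From Large to Arbitrary Datasets

Let $d\ge2$. Set $A=k$ if $d=2$, and $A=k^d$ otherwise. Lemma C.2 shows that, for some $K=\tilde O(1)$, the matrix $F_h/K$ is $(\Gamma,\eta)$-splittable with $\Gamma^2=\tilde O(A\eta^{1-d})$.

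**Algorithm Description:** We replace the Gaussian release at each level by the following steps. Here $\varepsilon,\delta$ denote an equal share of the total budget, and $\beta=1/\tilde O(1)$ is a small failure probability. Let $x=\omega_h/s_h$ and $\tau=\log(|U_h|/\beta)/\varepsilon$.

1. Add $\mathrm{Lap}(1/\varepsilon)$ noise to each entry of $x$, and set the noisy entries below $2\tau$ to zero. Call the result $\hat x$. (Sparse approximation of grid histograms is also used in [9, 15].)
2. Release $M=\max\{1/\varepsilon,\ \|x-\hat x\|_1+\mathrm{Lap}(1/\varepsilon)+\tau\}$.
3. If $\varepsilon M>A$, set $\eta=(A/\varepsilon M)^{1/d}$. Otherwise use the trivial split $S=0$, with $\Gamma=0$ and $\eta=1$.
4. Run Algorithm 1 on $x-\hat x$ and $F_h/K$. Multiply the answer by $K$, add $F_h\hat x$, and multiply by $s_h$.

**Algorithm 1** (Query release for a splittable matrix)

**Input:** a private $x\in\mathbb R^U$, a public $M>0$, and a $(\Gamma,\eta)$-splittable $F\in[-1,1]^{Q\times U}$ with $\eta\le1$.

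1. Set $q=\log(2|Q|)$, $\ell=\log(4|U|/\delta)$, $T=\lceil1/\eta+\varepsilon M/q\rceil$, $B=\eta T+\ell$, $\kappa=\frac12\sqrt{\ell/B}$ and $\lambda=\varepsilon/(6\sqrt{B\ell})$.
2. For $t=1,\dots,T$:
   - Let $p_t(u)\propto\exp\big(\sum_{j<t}g_j(u)^2\big)$, and let $S_t$ be a split for $p_t$, chosen by a fixed rule.
   - Let $\pi_t(\pm,u)\propto\prod_{j<t}(1\pm\kappa g_j(u))$ be a distribution on $\{\pm\}\times U$. Set $y_t(u)=M(\pi_t(+,u)-\pi_t(-,u))$.
   - Draw $g_t$ from the $2|Q|$ rows $g$ of $\pm\frac12(F-S_t)$, with probability proportional to $\exp(\lambda\langle g,x-y_t\rangle)$.
3. Take an optimal factorization $\frac1T\sum_tS_t=LR$, and release $z=Rx+\text{noise}$ by the Gaussian mechanism.
4. **Return** $Lz+\frac1T\sum_t(F-S_t)y_t$.

Appendix C contains the analysis.

## 6 Limitations and Open Problems

Our algorithms enumerate $\mathcal C$. We do not know whether the same errors are attainable in time polynomial in $k$. For $d\ge3$, Theorem 1.3 leaves a gap in the power of $k$, and our hidden factors are not polynomial in $d$.

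We have treated only $k$-median. For $k$-means, $\gamma=0$ is impossible, because the costs of distant centers would reveal the exact mean of $X$. We leave its trade-off for $\gamma>0$ open.

## A Additional Preliminaries

**Lemma A.1.** *Equation (2) holds, and $\|\omega_h-\omega_h'\|_1\le s_h$ for $\rho$-adjacent datasets.*

*Proof.* The function $I_{2h}f$ is multilinear on every cell of side $h$. Hence $I_hf-I_{2h}f=\sum_v(f(v)-I_{2h}f(v))\phi_v$. Sum this over the levels and the data points, and use $|I_\xi f_C-f_C|\le\sqrt d\,\xi$.

The vector $(\phi_v(x))_v$ is the law of the independent randomized rounding of the coordinates of $x$. Moving $x$ by $\rho$ changes this law by at most $\min(1,\sqrt d\rho/h)$ in total variation. ∎

**Lemma A.2.** *There is a family $\mathcal C$ of center sets in $B(0,O(\Lambda^2/\xi))$, with $\log|\mathcal C|=\tilde O(k)$, that has the following property. From estimates of $\mathrm{cost}(X;C)$ for $C\in\mathcal C$ with maximum error $E$, one can compute a set $Y$ satisfying (1) with $\gamma=0$ and error $2E+O(\rho)$.*

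*Proof.* Consider any $C$, and put $R_1=4\sqrt d\Lambda^2/\xi$. Centers with $\|c\|>f_C(0)+2\sqrt d\Lambda$ are never nearest on $\Omega$, so we delete them. If $f_C(0)>R_1$, move every remaining center radially inward by $f_C(0)-R_1$. For $x\in\Omega$ and $\|c\|\ge R_1$,

$$\|x-c\|=\|c\|-\langle x,c/\|c\|\rangle\pm O(\xi).$$

So this move changes $f_C$ on $\Omega$ by a constant, up to $O(\xi)$. Finally, round the centers to a grid of side $\xi$. Let $\mathcal C$ consist of all possible results.

Choose $Y$ supported on $U_\xi$, with total weight $|X|$, to minimize the maximum deviation from the estimates. A rounding of $X$ has deviation $E+O(n\xi)$. Constants cancel between $X$ and $Y$, and $n\xi\le\rho$. ∎

**Theorem A.3** ([20]). *Suppose that $g_j:\mathbb R^d\to\mathbb R$ is a maximum of $k_j$ affine functions, for $j=1,\dots,s$. The common refinement of their regions of linearity has at most*

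$$\sum_{J\subset[s],\,|J|\le d}\ \prod_{j\in J}(k_j-1)\le\Big(1+\sum_jk_j\Big)^d$$

*full-dimensional cells.*

This applies to Voronoi diagrams, since the nearest center maximizes $2\langle x,c\rangle-\|c\|^2$.

## B Coresets for Large Datasets

**Theorem B.1.** *For $d\le3$ and any $\rho\le2\Lambda$, the algorithm of Section 4 is $(\varepsilon,\delta,\rho)$-dist-DP. With probability $0.9$, it achieves (1) with $\gamma=0$ and*

$$E=\tilde O\big(k^{\frac{d+1}{2d}}\Lambda^{\frac{d-1}2}\rho^{\frac{3-d}2}/\varepsilon\big).$$

**Analysis of Privacy:** Apply Lemma A.1 and basic composition.

**Analysis of Accuracy:** We first show that

$$\sum_vF_h(C,v)^2=\tilde O\big(k^{1/d}(\Lambda/h)^{d-1}\big).\tag{3}$$

The entries of $F_h$ are $O(1)$, which settles the top level. At any other level, let $w\in\{0,\pm h\}^d$ be nonzero, and put $D_w(v)=f_C(v+w)+f_C(v-w)-2f_C(v)$. Rounding $v$ to the coarser grid is symmetric about $v$, so $|F_h(C,v)|\le\max_w|D_w(v)|/(2h)$.

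Using the center nearest to $v$ for both $v+w$ and $v-w$ gives

$$D_w(v)\le2\sqrt{f_C(v)^2+\|w\|^2}-2f_C(v)=O\Big(\frac{h^2}{f_C(v)+h}\Big).$$

The grid splits into $O((\Lambda/h)^{d-1})$ progressions with step $w$. Along each of them, $\sum D_w$ telescopes to $O(h)$. Since $|D_w|=2\max(D_w,0)-D_w$, we get

$$\frac1h\sum_v|D_w(v)|=O\Big((\Lambda/h)^{d-1}+\sum_v\frac h{f_C(v)+h}\Big).$$

For $j\ge1$, at most $O(kj^d)$ vertices have $f_C(v)\le jh$. So the $i$-th largest term of the last sum is $O((k/i)^{1/d})$. Summing over $i\le|U_h|$ proves (3).

Each noise coordinate has standard deviation $\tilde O(s_h/\varepsilon)$. By (3) and a union bound over $\mathcal C$, level $h$ contributes error

$$\tilde O\Big(\frac{s_h}\varepsilon\cdot\sqrt k\cdot k^{\frac1{2d}}(\Lambda/h)^{\frac{d-1}2}\Big).$$

For $d\le3$ this expression is maximized at $h=\rho$. Lemma A.2 finishes the proof. ∎

This gives the upper bounds of Theorem 1.1, and that of Theorem 1.3 for $d=1$. For $d=3$ the bound does not involve $\rho$, so we may run the algorithm with $\rho=2\Lambda$.

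## C From Large to Arbitrary Datasets

### C.1 Query release

**Theorem C.1.** *Algorithm 1 is $(2\varepsilon,2\delta)$-DP. If $\|x\|_1\le M$, then with probability $1-2\beta$ it estimates every entry of $Fx$ within*

$$\tilde O\Big(\frac{\Gamma\sqrt q+q}\varepsilon+\sqrt{\frac{\eta Mq}\varepsilon}\Big),$$

*where the hidden factor is polylogarithmic in $|U|$, $T$, $1/\delta$ and $1/\beta$.*

We begin with a bound that holds for every possible transcript. We have $|g_t|\le1$ and $\sum_up_t(u)g_t(u)^2\le\eta/4$. So each round multiplies the potential $\sum_u\exp(\sum_{j\le t}g_j(u)^2)$ by at most $1+\eta$. Therefore

$$\sum_{t\le T}g_t(u)^2\le\eta T+\log|U|\le B\qquad\text{for every }u\in U.\tag{4}$$

**Analysis of Privacy:** Let $x'=x+v$ with $\|v\|_1\le1$, and put $Z_t=\langle g_t,v\rangle\in[-1,1]$. By Cauchy–Schwarz and (4), $\sum_tZ_t^2\le B$.

Let $\mathbb E_t$ denote expectation given the earlier rounds, on input $x$, and let $V=\sum_t\mathbb E_tZ_t^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the log-likelihood ratio of the transcript under $x$ and $x'$ is

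$$\sum_t\big(\log\mathbb E_te^{\lambda Z_t}-\lambda Z_t\big)\le\lambda\sum_t(\mathbb E_tZ_t-Z_t)+\lambda^2V.$$

Let $\nu=\sqrt{\ell/B}\le1$. By conditioning round by round, both

$$\exp\Big(\frac V2-\sum_tZ_t^2\Big)\qquad\text{and}\qquad\exp\Big(\nu\sum_t(\mathbb E_tZ_t-Z_t)-\nu^2V\Big)$$

have expectation at most one. For the first, we use $e^{-z}\le1-z/2$ on $[0,1]$.

By Markov's inequality, with probability at least $1-\delta$ both are at most $e^\ell$. Then $V\le4B$ and $\sum_t(\mathbb E_tZ_t-Z_t)\le5\sqrt{B\ell}$. The privacy loss is at most $5\lambda\sqrt{B\ell}+4\lambda^2B\le\varepsilon$. So the transcript is $(\varepsilon,\delta)$-DP. It determines $R$, and the Gaussian release costs another $(\varepsilon,\delta)$.

**Analysis of Accuracy:** The total unnormalized weight of $\pi_t$ starts at $2|U|$. Round $t$ multiplies it by $1+\kappa\langle g_t,y_t\rangle/M$. Compare this with the weight of a single pair $(\pm,u)$, using (4) and $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. We obtain

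$$\kappa\Big|\sum_tg_t(u)\Big|-\kappa^2B\le\ell+\frac\kappa M\sum_t\langle g_t,y_t\rangle.$$

As $\|x\|_1\le M$, it follows that $\sum_t\langle g_t,x-y_t\rangle\le\frac52M\sqrt{B\ell}$.

With probability $1-\beta$, every $g_t$ has score within $\log(2|Q|T/\beta)/\lambda$ of the maximum score $\frac12\|(F-S_t)(x-y_t)\|_\infty$. Then

$$\Big\|\frac1T\sum_t(F-S_t)(x-y_t)\Big\|_\infty\le\frac{5M\sqrt{B\ell}}T+\frac{2\log(2|Q|T/\beta)}\lambda=\tilde O\Big(M\sqrt{\frac\eta T}+\frac{q\sqrt{\eta T}}\varepsilon\Big).$$

For our choice of $T$, this is $\tilde O(\sqrt{\eta Mq/\varepsilon}+q/\varepsilon)$. The remaining error is $L(z-Rx)$. Since $\|\frac1T\sum_tS_t\|_{\rm fac}\le\Gamma$, its entries are $\tilde O(\Gamma\sqrt q/\varepsilon)$ with probability $1-\beta$. ∎

### C.2 Splitting the k-median queries

In this subsection, $\tilde O$ also hides powers of $\log(2/\eta)$.

**Lemma C.2.** *Let $d\ge2$ and $0<\eta\le1$. For some $K=\tilde O(1)$, the matrix $F_h/K$ is $(\Gamma,\eta)$-splittable with $\Gamma^2=\tilde O(A\eta^{1-d})$.*

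*Proof.* **Step 1: reduction to one derivative at one scale.** We have $F_h(C,v)=\mathbb E[f_C(v)-f_C(v')]/h$, where $v'$ is the rounding of $v$ to the coarser level. Walk from $v$ to $v'$ one coordinate at a time. This writes $F_h=\sum_{i\le d}\mathbb EG_i$. Column $v$ of $G_i$ is zero or $\pm(\partial_if_C(y_v))_C$, where $y_v$ is uniform on a segment of length $h$ parallel to $e_i$.

Almost surely, $y_v$ is not a center, and for each $C\in\mathcal C$ all centers nearest to $y_v$ have the same $i$-th coordinate. At such a point $\partial_if_C$ is continuous.

Let $\chi(z)=\max(0,1-|\log_2z|)$. Then $\partial_if_C=\sum_{r\in2^{\mathbb Z}}\Psi_r(C,\cdot)$, where

$$\Psi_r(C,y)=\partial_if_C(y)\,\chi(f_C(y)/r).$$

The terms with $r<r_0=h\eta/(4k)$ vanish unless $y_v$ is within $2r_0$ of a center. This has probability at most $\eta$, so these terms contribute at most $d\eta$ to any entry of $F_h$. Only $K_0=\tilde O(1)$ other scales occur.

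Set $K=2dK_0$. Up to negated and zeroed columns, $F_h/K$ is then an average of matrices $(\Psi_r(C,y_v))_{C,v}$ and a matrix with entries in $[-\eta,\eta]$. The latter is split by $S=0$. So it suffices to split one matrix $\Psi=(\Psi_r(C,y_v))$.

**Step 2: a packing bound.** Let $w$ be any distribution on $\mathcal C$, and let $\zeta\le4$. We claim that if $N$ columns of $\Psi$ have pairwise squared $L^2(w)$-distances above $\zeta$, then $N=\tilde O(A\zeta^{-d})$. By continuity, we may assume that the corresponding points are generic.

Tile $\mathbb R^d$ with cubes $P$ of side $r$. Let $C_P$ be the set of centers of $C$ within distance $2r$ of $P$, so that $\sum_P|C_P|=O(k)$. If $C_P$ is empty, then $\Psi_r(C,\cdot)=0$ on $P$. Otherwise, let $c(y)$ be the $i$-th coordinate of the point of $C_P$ nearest to $y$. For $y\in P$,

$$\Psi_r(C,y)=(y_i-c(y))\cdot\frac{\chi(f_C(y)/r)}{f_C(y)}.$$

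The first factor is $O(r)$. The second is $O(1/r)$ and $O(1/r^2)$-Lipschitz. Hence, for $y,y'\in P$,

$$|\Psi_r(C,y)-\Psi_r(C,y')|=O\Big(\frac{\|y-y'\|+|c(y)-c(y')|}r\Big).\tag{5}$$

Define a random labeling of space as follows. Draw $C\sim w$. All cubes with $C_P=\emptyset$ share one label. In every other cube, draw one uniform axis-parallel cut for each coordinate. Also draw a threshold $t$, uniformly from an interval of length $5r$ containing the $i$-th coordinates of $C_P$. Label $y\in P$ by $P$, by its side of each cut, and by whether $c(y)>t$.

By (5), the squared distance of two columns is at most a constant times the probability that their labels differ. So some $s=O(\zeta^{-1}\log N)$ labelings together distinguish all $N$ points.

We now count the possible vectors of $s$ labels. Let $K_P$ be the sum of $|C_P|$ over the $s$ labelings, so that $\sum_PK_P=O(sk)$. By Theorem A.3, a cube with $K_P>0$ contains $O(K_P^d)$ label vectors. Thus $N=O(s^dk^d)$.

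For $d=2$ we can do better. Regard $e_i$ as vertical, and call a center *high* or *low* according to its side of the threshold. If both kinds occur, consider the squared distance to the low centers minus the squared distance to the high centers. It increases strictly from $-\infty$ to $\infty$ on every vertical line. So $\{c(y)>t\}$ is the region above a piecewise linear graph, which consists of $O(|C_P|)$ Voronoi edges.

After a generic perturbation, two such graphs with $j$ and $j'$ edges cross at most $j+j'$ times. The graphs and cuts of $P$ therefore form a planar arrangement with $O(sK_P)$ vertices, and hence $O(sK_P)$ faces. Thus $N=O(s^2k)$.

In both cases $N=O(A(\zeta^{-1}\log N)^d)$, which proves the claim.

**Step 3: chaining and minimax.** Fix distributions $p$ on the columns and $w$ on the rows. Let $\zeta_j=4\cdot2^{-j}$, and let $J$ be the first index with $\zeta_J\le\eta/2$. Choose maximal sets $V_j$ of columns with pairwise squared distances above $\zeta_j$. Note that $|V_0|=1$.

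Attach each column to its nearest member of $V_J$, and each member of $V_j$ to its nearest member of $V_{j-1}$. This defines a tree. Let $S$ replace each column by its representative in $V_J$.

Telescoping along the tree gives $S=LR$. Each column of $R$ has $J+1$ ones and is otherwise zero. Row $L_C$ lists the value at the root and the increments along the edges. By Step 2,

$$\mathbb E_{C\sim w}\|L_C\|^2\le1+\sum_{j=1}^J|V_j|\zeta_{j-1}\le G$$

for some $G=\tilde O(A\eta^{1-d})$ independent of $w$. So for every $w$, some tree makes the $w$-mean of

$$\frac{\|L_C\|^2}G+\frac2\eta\sum_vp(v)\big(\Psi(C,v)-S(C,v)\big)^2$$

at most $2$. There are finitely many trees. By the minimax theorem, some distribution over trees makes the expectation at most $2$ for every $C$.

By Jensen's inequality, $\mathbb ES$ has residual at most $\eta$ in every row. Concatenate the factorizations, scaling both factors by the square roots of the probabilities. This gives $\|\mathbb ES\|_{\rm fac}^2\le2G(J+1)$. ∎

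### C.3 The upper bound of Theorem 1.3

**Analysis of Privacy:** By Lemma A.1, $x=\omega_h/s_h$ has $\ell_1$-sensitivity at most one. So does $x-\hat x$, once $\hat x$ has been released. Privacy follows from Theorem C.1 and composition over $\tilde O(1)$ steps.

**Analysis of Accuracy:** Condition on all Laplace variables being at most $\tau$ in absolute value, and on the event of Theorem C.1 at every level. For small $\beta$, this has probability at least $0.9$. Then $|x(v)-\hat x(v)|\le\min(x(v),3\tau)$ for every $v$. So $\|x-\hat x\|_1\le M$ and $\varepsilon M=\tilde O(N_h)$, where

$$N_h=1+\sum_v\min(1,\varepsilon x(v)).$$

Put $\alpha=(d-1)/(2d)$. Let $\vartheta=1$ if $d=2$, and $\vartheta=k^\alpha$ otherwise. Our choice of $\eta$ gives $\Gamma^2=\tilde O(\eta\varepsilon M)$ and $\eta\varepsilon M\le A^{1/d}(\varepsilon M)^{2\alpha}$. Since $q=\tilde O(k)$, the error at level $h$ is

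$$\tilde O\Big(\frac{ks_h}\varepsilon\big(1+\vartheta\,(N_h/k)^\alpha\big)\Big).\tag{6}$$

Our standing assumptions give $m_\rho\ge1$. Hence $ks_h/\varepsilon=O(k\rho/\varepsilon)=O(E_d)$, and it remains to bound the second term. Let $m=m_{\min(h,\rho/\varepsilon)}$.

*Case 1: one of the first two terms attains the minimum defining $m$.* There are $O((\Lambda/h)^d)$ vertices. Each data point touches at most $2^d$ of them and adds $h/s_h$ to $\|x\|_1$. Therefore

$$N_h=O\big(\min\{(\Lambda/h)^d,\ n,\ \varepsilon n\max(1,h/\rho)\}\big)=O(km^d),$$

and (6) is $\tilde O(\vartheta E_d)$.

*Case 2: $m=\gamma^{-2/(d+3)}$.* Data points within distance $mh$ of an optimal center touch $O(km^d)$ vertices. There are at most $\mathrm{OPT}/(mh)$ other points. Writing $z=\varepsilon\,\mathrm{OPT}/(ks_h)$, we get $N_h/k=O(m^d+z/m)$. The term $m^d$ again contributes $\tilde O(\vartheta E_d)$.

For the other term, weighted AM–GM gives, for any $b>0$,

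$$\vartheta\,(z/m)^\alpha=\vartheta\,(\gamma z)^\alpha\big(m^{\frac{d-1}2}\big)^{1-\alpha}\le\frac{\gamma z}b+(b^\alpha\vartheta)^{\frac1{1-\alpha}}\,m^{\frac{d-1}2}.$$

Choose $b=\tilde O(1)$ large enough to absorb the hidden factor in (6) and the number of levels. By (2) and Lemma A.2, the total error is at most $\gamma\,\mathrm{OPT}+\tilde O(\vartheta^{1/(1-\alpha)}E_d)$. Finally, $\mathrm{OPT}\le\mathrm{cost}(X;C)$ and $\alpha/(1-\alpha)=(d-1)/(d+1)$. ∎

## D A lower bound for dist-DP coresets

**Proposition D.1.** $E^*=\Omega(E_d)$.

We first construct the test vectors, combining a Fourier estimate with finite differencing as in geometric discrepancy [6].

Let the *sites* be $\{1,\dots,m\}^d$. Put $L=(2d+3)m$ and $H=C_0m$, for a large constant $C_0$. For a unit vector $\theta$ and $|t|\le2L$, define

$$f_{\theta,t}(x)=\min_\pm\|x-(t\pm H)\theta\|,\qquad f^0_{\theta,t}(x)=-|\langle\theta,x\rangle-t|.$$

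Let $Df_{\theta,t}=\sum_{j=0}^{d+1}(-1)^j\binom{d+1}jf_{\theta,t+j}$. For each site $v$, set

$$a_v=\tfrac12\big(Df_{\theta,t}(v+e_1)-Df_{\theta,t}(v-e_1)\big).$$

Define $b_v$ in the same way from $f^0$.

**Lemma D.2.** *Let $\theta$ be uniform on the sphere and $t$ uniform on $[-L,L]$. With constants independent of $C_0$:*

1. *$\mathbb E\|b\|=\Omega(m^{(d-1)/2})$;*
2. *$\mathbb E\langle b,y\rangle^2=O(\|y\|^2/m)$ for every vector $y$;*
3. *$\|a-b\|=O(m^{(d-1)/2}/C_0)$.*

*Proof.* We have $Df^0_{\theta,t}(x)=\psi(\langle\theta,x\rangle-t)$, where $\psi$ is a fixed nonzero Lipschitz function supported on $[0,d+1]$. Since $\psi''$ is a difference of order $d+1$ of point masses,

$$|\hat\psi(\sigma)|=O\big(\min(|\sigma|^{d-1},|\sigma|^{-2})\big).$$

Call $v$ *near* if $\langle\theta,v\rangle-t\in[-1,d+2]$. There are $O(m^{d-1})$ near sites, and $b$ vanishes at all other sites.

(1) Integrating over $t$ gives $\mathbb Eb_v^2=\Omega(1/m)$ for every site. So $\mathbb E\|b\|^2=\Omega(m^{d-1})$. Also $\|b\|^2=O(m^{d-1})$ always, and the claim follows.

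(2) Let $\hat y(\zeta)=\sum_vy_ve^{-i\langle\zeta,v\rangle}$. Apply Plancherel's identity in $t$, and pass from polar to Cartesian coordinates. This gives

$$\mathbb E\langle b,y\rangle^2\le\frac{O(1)}m\int_{\mathbb R^d}|\hat\psi(\|\zeta\|)|^2\,\|\zeta\|^{1-d}\,|\hat y(\zeta)|^2\,d\zeta.$$

The weight multiplying $|\hat y|^2$ is $O((1+\|\zeta\|)^{-d-3})$. The function $|\hat y|^2$ is periodic, with integral $(2\pi)^d\|y\|^2$ over each period cube. Summing over these cubes proves the claim.

(3) The functions $f_{\theta,t}$ and $f^0_{\theta,t}$ switch branches on the same hyperplane. On $[0,m+1]^d$ their gradients differ by $O(m/H)$. So $|a_v-b_v|=O(1/C_0)$ at near sites. At any other site, all the values defining $a_v$ come from one smooth branch. Then $a_v$ is a mixed difference of order $d+2$ of the Euclidean norm at distance $\Theta(H)$, so it is $O(H^{-d-1})$. Summing the squares finishes the proof. ∎

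*Proof of Proposition D.1.* Since $m_\rho\ge1$, the maximum defining $E_d$ is attained at some $h$ with $m_h\ge1$. We first choose $C_0$ large, and then $c=c_d$ small. Set

$$m=\lceil cm_h\rceil\le m_h,\qquad J=\lfloor k/2\rfloor,\qquad\mu=\max\Big\{1,\Big\lfloor\frac c{\varepsilon\max(1,h/\rho)}\Big\rfloor\Big\}.$$

**The instance.** Measure lengths in units of $ch$. Place $J$ copies of the site grid, called *blocks*, on a lattice of spacing $10H$. Give each site $v$ an independent uniform sign $z_v$, and put $\mu$ data points at $v+z_ve_1$. Call this dataset $X_z$. By the first two terms of $m_h$, it has at most $n$ points and fits in $B(0,\Lambda)$.

Suppose a private algorithm outputs $Y$ satisfying (1) on an event $\mathcal G$ of probability at least $0.9$. Flipping one sign takes at most $\mu(1+2ch/\rho)\le3c/\varepsilon$ adjacency steps. Each step changes the law of $Y$ by at most $3\varepsilon$ in total variation. So the posterior mean $\bar z=\mathbb E[z\mid Y]$ satisfies

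$$\mathbb E\bar z_v^2\le\mathbb E|\bar z_v|\le9c.\tag{7}$$

**What accuracy implies.** A *test set* has two centers $(t_j\pm H)\theta_j$ in the coordinates of each block $j$, where $|t_j|\le2L$. Every data point is served by the pair in its own block. So the cost of a test set is $O(J\mu m^dH)$, and on $\mathcal G$ the coreset estimates it within

$$\mathcal E=\frac E{ch}+O(\gamma J\mu m^dH).$$

Using only $Y$, choose signs $\hat z$ such that $X_{\hat z}$ agrees with $Y$ within $\mathcal E$ on all test sets. If there are no such signs, choose $\hat z$ arbitrarily.

The difference between the costs of $X_z$ and $X_{\hat z}$ is a sum $\sum_j\Delta_j(\theta_j,t_j)$ over the blocks. On $\mathcal G$ it is at most $2\mathcal E$ in absolute value. The blocks' parameters vary independently, so $\sum_j(\max\Delta_j-\min\Delta_j)\le4\mathcal E$. Moreover, $D\Delta_j=\mu\langle a,z^j-\hat z^j\rangle$, where the superscript denotes restriction to block $j$. Hence on $\mathcal G$, for every $\theta$ and $|t|\le L$,

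$$\mu\sum_j|\langle a,z^j-\hat z^j\rangle|=O(\mathcal E).\tag{8}$$

**What privacy implies.** Draw $\theta,t$ as in Lemma D.2, independently of everything else. Fix a block $j$. Let $u=\langle a,z^j\rangle$, $\hat u=\langle a,\hat z^j\rangle$ and $\varsigma=\mathrm{sign}(\hat u)$. Pointwise,

$$|u|-\varsigma u\le2|u-\hat u|\mathbf 1_{\mathcal G}+2|u|\mathbf 1_{\mathcal G^c}.$$

Khintchine's inequality gives $\mathbb E|u|\ge\mathbb E\|a\|/\sqrt2$. Cauchy–Schwarz gives $\mathbb E|u|\mathbf 1_{\mathcal G^c}\le\sqrt{0.1}\,\mathbb E\|a\|$. Since $\varsigma$ depends only on $Y,\theta,t$, Lemma D.2 and (7) give

$$\mathbb E\,\varsigma u\le\mathbb E|\langle b,\bar z^j\rangle|+\mathbb E\|a-b\|=O(\sqrt c+1/C_0)\,m^{\frac{d-1}2}.$$

We also have $\mathbb E\|a\|=\Omega(m^{(d-1)/2})$, and $1/\sqrt2>2\sqrt{0.1}$. We conclude that $\mathbb E|u-\hat u|\mathbf 1_{\mathcal G}=\Omega(m^{(d-1)/2})$.

Summing over the blocks and comparing with (8) gives $\mathcal E=\Omega(J\mu m^{(d-1)/2})$. By the third term of $m_h$ and $\gamma\le c$, we have $\gamma m^{(d+3)/2}=O(c)$. So for small $c$, the second term of $\mathcal E$ is at most half of this lower bound. Therefore

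$$E=\Omega\big(J\mu h\,m^{\frac{d-1}2}\big)=\Omega\Big(\frac{k\min(h,\rho)}\varepsilon\,m_h^{\frac{d-1}2}\Big)=\Omega(E_d).\qquad∎$$

This completes the proof of Theorem 1.3. Taking $h=\rho$ in $E_d$ gives the lower bounds of Theorem 1.1.

For Theorem 1.2, note that $h\,m_h^{1/2}$ is increasing for $h\le\rho$. So it suffices to maximize $m_h$ over $[\rho,\rho/\varepsilon]$. On this interval, the first term of $m_h$ increases to $(n/k)^{1/2}$ and the second decreases from $\Lambda/(\rho\sqrt k)$. The two power laws cross at the value $(\varepsilon n\Lambda/(\rho k^{3/2}))^{1/3}$. The maximum of $m_h$ is therefore the least of these three values and $\gamma^{-2/5}$. Taking its square root gives the stated formula.
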